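# Linear Gaussian Causal Mixture Models: Characterizing When the Mixing Is Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Data often pool subpopulations in which the same causes act with different strengths. Causal mixture models describe this through latent mixing variables, each of which switches the mechanisms of a set of observed variables. Existing guarantees for these models bound the number of latent classes. We ask on which causal graphs the mixing can be recovered without such a bound.

We give a complete answer for linear models with a known causal order, bounded coefficients, and centred Gaussian noise whose variance does not depend on the class. Only the edges into mixed variables matter. The joint distribution of the coefficients is always identifiable exactly when these edges form at most one cycle per connected component, and every cycle has a node with exactly one child along the cycle that is a mediator. Thus the triangle is identifiable and the diamond is not. When the criterion holds, the sample size needed to estimate the mixing is bounded independently of the number of classes. When it fails, a model with one mixing variable per mixed node can have the same distribution as a model in which all of them share one.

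## 1 Introduction

Suppose that a drug acts on recovery through two biomarkers, and that each of the four effects involved varies across patients. It matters whether one hidden trait changes all the mechanisms together, or whether each varies for its own reasons. In the first case there are patient types to look for. In the second, a patient's response in one mechanism says nothing about the others.

Mameche et al. [2025] introduce causal mixture models (CMMs) to express this distinction. Each variable is a mixture of linear regressions on its parents, and independent mixing variables act on disjoint sets of *targets*. Their method estimates these sets along with the graph, and their analysis assumes a maximal number of classes.

Such a bound is rarely known, and a trait such as metabolic rate need not be discrete at all. Since finite Gaussian mixtures are identifiable on every graph [Yakowitz and Spragins, 1968], assuming finiteness also hides what the causal structure contributes. This leads to our question.

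> *On which causal graphs do the data determine the mixing when the number of classes is unrestricted?*

**Contributions.** For linear models with a known order, bounded coefficients and class-independent centred Gaussian noise, we give a necessary and sufficient graphical criterion (Theorem 3.2). It depends on the orientation of the edges as well as on the skeleton. The drug example fails it, while a different orientation of the same four-cycle satisfies it. We then show that the criterion also governs finite mixtures. It separates a sample size that is bounded in the number of classes $K$ from one that, in the worst case, grows exponentially in a power of $K$ (Theorem 3.5). All proofs are in the appendix.

## 2 Preliminaries

We first define the model, and then the graphical notions that the criterion uses.

### 2.1 Causal Mixture Models

A CMM over $X=(X_1,\dots,X_d)$ is given by
$$X_j=\sum_{i<j}B_{ij}X_i+U_j ,\qquad j=1,\dots,d,$$
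where the coefficient array $B$ is drawn anew for each observation from a *mixing law* $\mu$. The following assumptions hold throughout.

**Assumption 2.1 (Gaussian Noise).** The variables $U_j\sim\mathcal N(0,\sigma_j^2)$ are independent of each other and of $B$. The $\sigma_j>0$ are unknown constants.

**Assumption 2.2 (Bounded Effects).** The law $\mu$ has compact support.

**Assumption 2.3 (Known Order).** All models under comparison have the causal order $1<\dots<d$.

The *causal graph* $G$ contains $i\to j$ unless $B_{ij}=0$ almost surely. The set $T$ of *mixing targets* consists of the nodes $j$ whose coefficient vector $(B_{ij})_{i<j}$ is not almost surely constant. The *mixing partition* is the finest partition of $T$ whose parts have mutually independent coefficients. Each part is the target set of one mixing variable.

The model has $K$ *classes* if $\mu$ is supported on $K$ points. Finite $K$ gives the mixtures of linear regressions of Mameche et al. [2025], without intercepts.

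### 2.2 Mixing Graphs

The *mixing graph* $H$ has all $d$ nodes and those edges of $G$ that point into $T$. We write $F$ for its edge set. Cycles and connected components always refer to the skeleton. A node on a cycle is a *fork*, a *mediator* or a *collider* if respectively zero, one or two edges of that cycle point into it.

**Definition 2.4 (Resolvable Graph).** A cycle is *paired* if no node has exactly one mediator among its children along the cycle. A DAG is *resolvable* if each connected component contains at most one cycle, and no cycle is paired.

In other words, the mediators of a paired cycle come in pairs with a common parent. Paired cycles have even length (Appendix A.4). Table 1 lists all acyclic orientations of cycles of length three and four, up to relabelling.

| Edges | Mediators | Resolvable |
|---|---|---|
| $1\to2\to3,\ 1\to3$ (triangle) | $2$ | yes |
| $1\to2\to3\to4,\ 1\to4$ | $2,3$ | yes |
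| $1\to2\to4,\ 1\to3\to4$ (diamond) | $2,3$ | no |
| $1\to3\leftarrow2,\ 1\to4\leftarrow2$ | none | no |

*Table 1: Short Cycles.*

## 3 Theory

We begin with identifiability from the distribution of $X$, and then turn to finitely many classes and samples.

### 3.1 Identifiability of the Mixing

Some features of a CMM are identifiable on every graph.

**Lemma 3.1 (Graph and Targets).** *The distribution of $X$ determines the noise variances, $G$, $T$, and the coefficients of all edges outside $H$.*

In particular, it determines whether $H$ is resolvable. Our main result shows that this property decides the rest.

**Theorem 3.2 (Identifiability of the Mixing).** *Let Assumptions 2.1–2.3 hold. Let $G$ be a DAG compatible with the order, and $T$ a set of nodes that each have a parent.*

*(a) If $H$ is resolvable, then every CMM with graph $G$ and targets $T$ is the only CMM with its distribution of $X$. In particular, $\mu$ and the mixing partition are identifiable.*

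*(b) If $H$ is not resolvable, then $|T|\ge2$, and there are two CMMs with graph $G$, targets $T$, unit noise variances and coefficients in $[-1,1]$ that have the same distribution of $X$. The mixing partition of the first consists of singletons. That of the second is $\{T\}$.*

The diamond shows how identifiability of $\mu$ can fail. Let $\theta$ be a uniform angle, take unit noise variances, and set
$$(B_{12},B_{13})=(\cos\theta,\sin\theta),\qquad (B_{24},B_{34})=(\cos(\theta+\alpha),\sin(\theta+\alpha)).$$
The likelihood of an observation $x$ does not change when both vectors are reflected in the line spanned by $(x_2,x_3)$. Hence $\alpha$ and $-\alpha$ give the same distribution. Part (a), the harder direction, says that reflections of this kind and an excess of edges over nodes are the only obstructions.

Prior knowledge of independence weakens the requirement.

**Corollary 3.3 (Known Independence).** *Fix $G$ and $T$ as above and a partition $T_1,\dots,T_s$ of $T$. Consider the CMMs with graph $G$ and targets $T$ in which these parts have mutually independent coefficients. This family is identifiable if and only if, for every $l$, the edges into $T_l$ form a resolvable graph.*

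**Remark 3.4 (Unbounded Effects).** Assumption 2.2 cannot be dropped. On the triangle, two distinct mixing laws with unbounded support and all moments finite can give the same distribution of $X$ (Appendix B).

### 3.2 Consequences for Finite Mixtures

We measure the error in $\mu$ by the Wasserstein distance $W_1$.

**Theorem 3.5 (Dependence on the Number of Classes).** *Let the assumptions, $G$ and $T$ be as in Theorem 3.2.*

*(a) Let $H$ be resolvable, $M\ge1$ and $\eta>0$. There are a sample size $n=n(G,T,M,\eta)$ and an estimator $\hat\mu$ such that*
$$\Pr\big(W_1(\hat\mu,\mu)>\eta\big)\le\eta$$
*for every CMM with graph $G$, targets $T$, $|B_{ij}|\le M$ and $\sigma_j\in[1/M,M]$.*

*(b) Let $H$ not be resolvable. There are $c,\eta>0$ such that, for all large $K$, there are two CMMs with graph $G$, targets $T$, unit noise variances, coefficients in $[-1,1]$ and at most $K$ classes, with the following properties.*

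- *In the first, all targets have mutually independent coefficients.*
- *The mixing law of the second has $W_1$-distance at least $\eta$ from every law under which $T$ splits into two nonempty independent groups.*
- *Every test between the two whose error probabilities sum to at most $1/2$ needs at least $\exp(cK^{1/|F|})$ samples.*

The sample size in (a) does not depend on the number, the weights or the separation of the classes.

## 4 Related Work

**Mixtures of causal models.** Saeed et al. [2020] study the conditional independencies of mixtures of DAGs. Kumar et al. [2024] recover the components of a mixture of Gaussian interventional distributions when their number is fixed. Mazaheri et al. [2023] recover the equivalence class of a discrete model when the number of classes is small relative to the graph. Thompson et al. [2026] allow independent Gaussian random effects on the edges, with observed cluster membership. We take the order as given, but restrict neither the number of classes nor the dependence between mechanisms.

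**Random coefficients.** Identification in a single random coefficient regression is classical [Beran and Millar, 1994]. Closest to our work are two negative results for systems. Masten [2018] shows that regressions with common regressors do not identify the joint law of their coefficients, and the last row of Table 1 is the analogue of his obstruction. Hoderlein et al. [2017] prove non-identification in a two-equation triangular system. Both papers allow arbitrary random intercepts. Under our noise and boundedness assumptions the triangle becomes identifiable, and Theorem 3.2 locates the boundary for all DAGs.

**Infinite mixtures.** Nguyen and Nguyen [2026] give support conditions under which infinite location-scale Gaussian mixtures are identifiable. Le et al. [2026] study differential equations satisfied by a mixture kernel as barriers to identifiability. The first case of our Lemma B.1 is such a barrier.

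**Techniques.** The reflection argument is familiar from spherical means [Agranovsky and Quinto, 1996]. Appendix A.3 uses two classical devices, reduction modulo integration by parts [Aomoto and Kita, 2011] and prolongation of differential systems of finite type [Spencer, 1969]. We prove the versions we need. Corollary 3.3 uses the factorisation of Tian and Pearl [2002].

## 5 Conclusion

Under Assumptions 2.1–2.3, the edges into the mixing targets decide whether the latent structure of a CMM can always be recovered without a bound on the classes. The rest of the graph may be arbitrarily dense.

Our negative results concern the worst case, and do not say that every mixing law on a non-resolvable graph is ambiguous. Theorem 3.5(a) gives neither an explicit rate nor an efficient algorithm. We leave these open, along with the criteria for models with intercepts or non-Gaussian noise.

## A Proof of Theorem 3.2(a)

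We first reduce the claim to the injectivity of an integral transform, and then to the case of a single cycle. On a cycle that is not paired, the partial moments of a measure with vanishing transform satisfy a differential system. We show that this system has no nonzero solution of bounded support.

Let $\varphi$ be the standard normal density. Then $\varphi^{(r)}=(-1)^r\mathrm{He}_r\,\varphi$, where the Hermite polynomial $\mathrm{He}_r$ is monic of degree $r$. We repeatedly use
$$\int e^{\omega z}\varphi^{(r)}(z-y)\,dz=(-\omega)^re^{\omega^2/2}\,e^{\omega y}.\tag{1}$$
A compactly supported distribution that annihilates all real exponentials is zero, because its Laplace transform is entire. In Sections A.3 and A.4, "distribution" means a generalised function.

### A.1 Reduction to the Mixing Graph

*Proof of Lemma 3.1.* All marginal densities of $X$ are continuous and positive. Hence the conditional law of $X_j$ given $X_{<j}=x$ is determined at every $x$. It equals
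$$\int\mathcal N\Big(\sum_{i<j}b_{ij}x_i,\ \sigma_j^2\Big)\,d\mu_x(b),$$
where the posterior $\mu_x$ has a positive density with respect to $\mu$. Taking $x=0$ gives $\sigma_j^2$.

At the $i$-th unit vector, the conditional variance is $\sigma_j^2+\operatorname{Var}_{\mu_x}B_{ij}$. This equals $\sigma_j^2$ exactly when $B_{ij}$ is almost surely constant, and the conditional mean is then its value. ∎

For any DAG $H$ with edge set $F$, and nonnegative integers $r=(r_j)$ indexed by its nodes, put
$$\Lambda_H^r(x,b)=\prod_j\varphi^{(r_j)}\Big(x_j-\sum_{i\to j\text{ in }H}b_{ij}x_i\Big),\qquad b\in\mathbb R^F.$$

**Definition A.1 (Rigidity).** $H$ is *rigid* if, for every $r$, the only compactly supported complex measure $\nu$ on $\mathbb R^F$ with $\int\Lambda_H^r(x,b)\,d\nu(b)=0$ for all real $x$ is $\nu=0$.

Suppose two CMMs have the same distribution. By Lemma 3.1 they share $\sigma$, $H$ and all coefficients outside $H$. Rescale each $X_j$ by $1/\sigma_j$. In the joint densities, the factors of non-targets are positive, common to both models, and come out of the integrals. Replacing them by $\varphi(x_j)$ gives $\int\Lambda^0_H\,d(\mu-\mu')=0$.

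It therefore suffices to show that **every resolvable graph is rigid**. The derivatives in Definition A.1 are needed for the following induction.

### A.2 Reduction to a Single Cycle

**Lemma A.2 (Unions and Leaves).** *A single node is rigid. Disjoint unions of rigid graphs are rigid. Attaching a new leaf to a rigid graph, in either direction, gives a rigid graph.*

*Proof.* For a single node, $\nu$ is a number and $\varphi^{(r)}\not\equiv0$.

For a union of $H$ and $H'$, the kernel is a product. Fix the variables $x'$ of $H'$. Rigidity of $H$ gives $\int_{A\times\mathbb R^{F'}}\Lambda_{H'}^{r'}(x',b')\,d\nu=0$ for every Borel set $A$. Rigidity of $H'$ then gives $\nu(A\times\cdot)=0$.

Now attach a leaf $\ell$ to a node $j$ of a rigid graph $H$, with coefficient $a$, and let $\nu$ have vanishing transform.

If $j\to\ell$, apply (1) in $x_\ell$. This gives $\int e^{\omega a}\Lambda^r_H(x,b)\,d\nu=0$ for $\omega\ne0$ and $x_j\neq0$, and by continuity for all $\omega$ and $x$. So the $b$-marginal of $e^{\omega a}\nu$ vanishes for every $\omega$, and $\nu=0$.

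If $\ell\to j$, cancel the factor $\varphi^{(r_\ell)}(x_\ell)$, which is nonzero on a dense set, and differentiate $k$ times at $x_\ell=0$. This gives $\int a^k\Lambda_H^{\tilde r}(x,b)\,d\nu=0$, where $\tilde r$ is $r$ with $r_j$ increased by $k$. So the $b$-marginal of $a^k\nu$ vanishes for every $k$, and $\nu=0$ by compactness of the support. ∎

Each component of a resolvable graph arises by attaching leaves to a node or to a cycle that is not paired. It remains to treat such cycles.

### A.3 Directed Paths with Polynomial Weights

Let $L$ be a nonempty set of edges that form node-disjoint directed paths in a finite node set $W$. For $e=(i\to j)\in L$, write $\partial_e=\partial/\partial b_e$ and define
$$q_e=x_i(x_j-b_ex_i),\qquad \nabla_e=\partial_e+q_e,\qquad \Phi=\prod_{e=(i\to j)\in L}\varphi(x_j-b_ex_i).$$

We work with polynomials in $x=(x_i)_{i\in W}$ whose coefficients are distributions in $b$ on an open subset of $\mathbb R^L$. The support of such a polynomial is the union of the supports of its coefficients. The operators $\nabla_e$ commute with each other and with multiplication by the $x_i$. Since $\partial_e\Phi=q_e\Phi$, pairing in $b$ gives
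$$\langle\nabla_e\psi,\Phi\rangle=0\qquad\text{for every compactly supported }\psi.\tag{2}$$

Number the edges $e_l=(i_l\to j_l)$ by traversing each path from its end backwards. Then $j_l$ is not an endpoint of any later edge. We call a family $(\psi_e)$ *reduced* if each $\psi_{e_l}$ is free of the variables $x_{j_1},\dots,x_{j_{l-1}}$.

**Lemma A.3 (Division).**

*(a) Let $P$ be compactly supported on $\mathbb R^L$, with $\langle P,\Phi\rangle=0$ for all real $x$. Then $x^\gamma P=\sum_e\nabla_e\psi_e$ for a monomial $x^\gamma$ and polynomials $\psi_e$ supported in the support of $P$.*

*(b) On any open set, a sum $\sum_e\nabla_e\psi_e$ can, after multiplication by a monomial, be rewritten with a reduced family, without enlarging the union of the supports.*

*Proof.* Let $e=(i\to j)$. If the leading term of $P$ in $x_j$ is $Cx_j^k$ with $k\ge1$, then $x_iP-\nabla_e(Cx_j^{k-1})$ has smaller degree in $x_j$. Iterating gives
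$$x_i^kP=\nabla_e\psi+R,\qquad R\text{ free of }x_j.\tag{3}$$
This does not enlarge supports, and it introduces no variables other than $x_i$ and $x_j$.

(a) Apply (3) for $e_1,e_2,\dots$ to the successive remainders. We obtain $x^\gamma P=\sum_e\nabla_e\psi_e+R$, where $R$ is free of every $x_{j_l}$. By (2), $\langle R,\Phi\rangle=0$.

In this identity, $x_{j_1}$ occurs only in the factor of $\Phi$ belonging to $e_1$. By (1), we may replace that factor by $\exp(\omega_1b_{e_1})$ for any real $\omega_1$. This holds first for $x_{i_1}\ne0$, and then everywhere by continuity. Now $x_{j_2}$ occurs only in the factor of $e_2$, and we continue in the same way. In the end $R$ annihilates all real exponentials, so $R=0$.

(b) For $l=1,2,\dots$ in turn, multiply the sum by a large power of $x_{i_l}$. By (3), each $\psi_{e_k}$ with $k>l$ then has the form $\nabla_{e_l}\chi_k+R_k$ with $R_k$ free of $x_{j_l}$. Replace it by $R_k$, and add $\nabla_{e_k}\chi_k$ to $\psi_{e_l}$. The sum is unchanged because the operators commute. None of $x_{j_1},\dots,x_{j_{l-1}}$ is introduced in this step. ∎

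For $b\in\mathbb R^L$ and $\xi\in\mathbb C^L$, let
$$V_L(b,\xi)=\{x\in(\mathbb C\setminus\{0\})^W:\ \xi_e+q_e=0\text{ for all }e\in L\}.$$

**Lemma A.4 (Unique Continuation).** *Let $O=(\mathbb R\setminus\{0\})^L$. Let $P_m\in\mathbb C[x]$ be finitely many polynomials of a common degree $D$. Assume that their top homogeneous parts $P_m^{\rm top}$ are linearly independent on $V_L(b,\xi)$ for all $b\in O$ and all $\xi\neq0$. If*
$$\sum_mP_m\nu_m=\sum_e\nabla_e\psi_e\quad\text{on }O,\tag{4}$$
*where the distributions $\nu_m$ and the polynomials $\psi_e$ have bounded support, then every $\nu_m$ is zero.*

*Proof.* Multiplying by a monomial preserves the hypothesis, so by Lemma A.3(b) we may take $(\psi_e)$ reduced. Comparing coefficients of each monomial $x^\kappa$ turns (4) into a finite linear differential system. Its unknowns are the $\nu_m$ and the nonzero coefficients $\psi_{e,\kappa}$.

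Give $\nu_m$ weight $-D$ and $\psi_{e,\kappa}$ weight $-|\kappa|-2$, and let each derivative add $2$ to the weight. All terms in the equation for $x^\kappa$ have weight at most $-|\kappa|$. Keeping only those of weight exactly $-|\kappa|$ amounts to replacing $P_m$ by $P^{\rm top}_m$. Substituting $\xi_e$ for $\partial_e$ in these terms defines a matrix $\mathcal S(b,\xi)$, with one row per equation and one column per unknown.

*The matrix is injective for $b\in O$ and $\xi\ne0$.* A vector in its kernel consists of numbers $v_m$ and a reduced family of polynomials $z_e\in\mathbb C[x]$ with
$$\sum_mP_m^{\rm top}v_m=\sum_e(\xi_e+q_e)z_e.$$
Restricting to $V_L(b,\xi)$ gives $v_m=0$ for all $m$. The variable $x_{j_1}$ now occurs only in the summand of $e_1$, which has positive degree in it unless $z_{e_1}=0$. Hence $z_{e_1}=0$, then likewise $z_{e_2}=0$, and so on.

*The system closes after finitely many differentiations.* Fix $b^0\in O$. Consider the free $\mathbb C[\xi]$-module with one generator per unknown, graded by weight, and its quotient by the rows of $\mathcal S(b^0,\xi)$. The maximal minors of this matrix annihilate the quotient by Cramer's rule, and they have no common zero other than $\xi=0$. By the Nullstellensatz, a power of each $\xi_e$ annihilates the quotient. It is therefore finite-dimensional, and vanishes in weights $w$ and $w+1$ for some $w\ge1$.

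In each of these two weights, the products of rows with monomials in $\xi$ thus span the whole graded piece. This is a rank condition on a finite matrix that is polynomial in $b$. It persists, with a smooth one-sided inverse, on a ball in $O$ around $b^0$.

The product of a row with $\xi^\alpha$ is the top-weight part of the corresponding equation differentiated by $\partial^\alpha$. So on this ball, every derivative of an unknown that has weight $w$ or $w+1$ is a combination, with smooth coefficients, of derivatives of smaller weight. Let $Y$ be the finite vector of all derivatives of weight less than $w$, which includes the unknowns themselves. Then
$$\partial_eY=A_e(b)Y\qquad(e\in L)\tag{5}$$
on the ball, with smooth matrices $A_e$.

*Conclusion.* Locally, $Y$ lies in some Sobolev space, and (5) raises its order by one indefinitely. So $Y$ is smooth. Along any segment, (5) is a linear ordinary differential equation. Hence $Y$ vanishes on the ball as soon as it vanishes at one point.

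It follows that the set of points near which all unknowns vanish is open and closed in $O$. Every component of $O$ is unbounded and the supports are bounded, so this set meets every component. It is therefore all of $O$. ∎

### A.4 Cycles That Are Not Paired

Let the skeleton of the DAG $H$ be a cycle. Call a node a *hub* if it is a collider, or a fork whose two children are mediators. By acyclicity there is a collider, so there is a hub. No two hubs are adjacent.

Let $W$ be the set of non-hubs, and $L$ the set of edges between them. An edge $i\to j$ lies in $L$ exactly when $j$ is the only mediator among the children of $i$. Thus
$$\text{the cycle is paired}\iff L=\emptyset .$$
In that case hubs and non-hubs alternate, so the length is even.

Deleting the hubs leaves paths, possibly single nodes, which we call *blocks*. An interior node of a block is not a collider. It is not a fork either, since it would then have two mediator children. So every block is a directed path.

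Fix a direction around the cycle. For a hub $t$, let $u_t$ and $v_t$ be the preceding and the following node. Let $a_t$ and $a_t'$ be the coefficients of the edges joining them to $t$.

**Lemma A.5 (Independence of Ratios).** *Let $L\neq\emptyset$ be the disjoint union of $L_0$ and $L_1$. Let $b\in(\mathbb R\setminus\{0\})^{L_1}$ and $\xi\in\mathbb C^{L_1}$. If $L_0\ne\emptyset$ or $\xi\ne0$, then the ratios $y_t=x_{u_t}/x_{v_t}$, one for each hub, are algebraically independent on $V_{L_1}(b,\xi)$.*

*Proof.* The edges of $L_1$ split $W$ into directed paths, some of them single nodes. On each path, take the variable of the first node as a free parameter $p$, and solve successively
$$x_j=b_ex_i-\xi_e/x_i.$$
Each variable becomes a rational function of $p$ that is asymptotic to a nonzero multiple of $p$ at infinity. Its degree is $2^k$, where $k$ counts the edges with $\xi_e\ne0$ between it and the first node. Generic parameters give points of $V_{L_1}(b,\xi)$.

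By the Jacobian criterion, it suffices to show that a relation $\sum_t\lambda_t\,d\log y_t=0$ with rational functions $\lambda_t$ is trivial. Consider the block between consecutive hubs $t$ and $t^+$, where $t^+=t$ if there is only one hub. Its ends are $v_t$ and $u_{t^+}$.

- If the block contains an edge of $L_0$, its two ends depend on different parameters. Comparing the coefficients of their differentials gives $\lambda_t=\lambda_{t^+}=0$.
- Otherwise its ends carry the values $p$ and $f(p)$, in some order. Comparing coefficients of $dp$ gives $\lambda_{t^+}=\tau^{\pm1}\lambda_t$, where $\tau=pf'(p)/f(p)\not\equiv0$.

If $L_0\ne\emptyset$, one $\lambda_t$ vanishes, and hence all do.

If $L_0=\emptyset$, a nontrivial relation forces $\prod\tau^{\pm1}=1$, the product running over the blocks. The factors depend on different parameters, so each is constant. The behaviour at infinity then gives $\tau=1$, so every $f$ is linear. By the degree count, $\xi=0$, contrary to the hypothesis. ∎

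We can now combine these ingredients.

**Lemma A.6 (Rigidity of Cycles).** *A cycle that is not paired is rigid.*

*Proof.* Let $\int\Lambda^r_H\,d\nu=0$ for all $x$. The factor $\varphi^{(r_i)}(x_i)$ of each fork does not involve the coefficients, so we cancel it.

*Step 1: Removing the hubs.* Fix an integer $N_t\ge0$ for every hub $t$, and abbreviate $u=u_t$, $v=v_t$.

If $t$ is a collider, apply (1) in $x_t$, cancel the prefactor, and differentiate $N_t$ times at $\omega=0$. This replaces the factor of $t$ by
$$(a_tx_u+a_t'x_v)^{N_t}.$$
If $t$ is a fork, differentiate $N_t$ times at $x_t=0$ and cancel $\varphi(x_u)\varphi(x_v)$. Up to sign, this replaces the factors of $u$ and $v$ by
$$\sum_{k=0}^{N_t}\binom{N_t}{k}a_t^k(a_t')^{N_t-k}\,\mathrm{He}_{r_u+k}(x_u)\,\mathrm{He}_{r_v+N_t-k}(x_v).$$

For $m=(m_t)$ with $0\le m_t\le N_t$, let $\nu_m$ be the marginal on $\mathbb R^L$ of the measure $\prod_ta_t^{m_t}(a'_t)^{N_t-m_t}\,\nu$. Every mediator is either a child of a hub or the head of an edge in $L$. We have therefore obtained
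$$\sum_mP_m(x)\int\prod_{e=(i\to j)\in L}\varphi^{(r_j)}(x_j-b_ex_i)\,d\nu_m(b)=0.\tag{6}$$
The polynomials $P_m$ have a common degree, and
$$P_m^{\rm top}=c_m\,x^\beta\prod_ty_t^{m_t},\qquad c_m\neq0,\tag{7}$$
where the monomial $x^\beta$ does not depend on $m$.

It suffices to show that all $\nu_m$ vanish. Since the $N_t$ are arbitrary, all moments of $\nu$ then vanish, and $\nu=0$.

Put $\mathcal D=\prod_{e=(i\to j)\in L}\partial_e^{r_j}$. Multiplying (6) by $\prod_{(i\to j)\in L}x_i^{r_j}$ gives $\langle\sum_mP_m\mathcal D\nu_m,\Phi\rangle=0$. By Lemma A.3(a),
$$x^\gamma\sum_mP_m\,\mathcal D\nu_m=\sum_{e\in L}\nabla_e\psi_e,\tag{8}$$
with each $\psi_e$ supported in the union of the supports of the $\nu_m$.

*Step 2: Removing vanishing coefficients.* Suppose some $\nu_m$ is nonzero. Choose $L_0\subseteq L$ minimal under inclusion such that $\sum_m|\nu_m|$ gives positive mass to
$$\{b:\ b_e=0\text{ exactly for }e\in L_0\}.$$
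Let $L_1=L\setminus L_0$ and $O=(\mathbb R\setminus\{0\})^{L_1}$. By minimality, on the open set $\mathbb R^{L_0}\times O$ we have $\nu_m=\delta_0\otimes\nu_m'$, and the measures $\nu'_m$ are not all zero.

On this open set, the coefficients of the $\psi_e$ have finite order and are supported in $\{0\}\times O$. Any such distribution is a finite sum of terms $\partial^\alpha\delta_0\otimes\chi_\alpha$, with $\chi_\alpha$ a distribution on $O$ [Hörmander, 1983, Theorem 2.3.5, applied locally].

Pair (8), in the variables of $L_0$, with
$$\prod_{e=(i\to j)\in L_0}\frac{\varphi(x_j-b_ex_i)}{\varphi(x_j)}.$$
All $b$-derivatives of this function at zero are polynomials in $x$. The terms with $e\in L_0$ drop out as in (2), and the other $\nabla_e$ commute with the pairing. We obtain, on $O$,
$$x^\gamma Q\sum_mP_m\,\mathcal D_1\nu'_m=\sum_{e\in L_1}\nabla_e\psi'_e,\qquad Q=\prod_{(i\to j)\in L_0}(-x_i)^{r_j}\mathrm{He}_{r_j}(x_j).\tag{9}$$
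Here $\mathcal D_1$ is the part of $\mathcal D$ belonging to $L_1$, and the $\psi'_e$ are polynomials of bounded support.

*Step 3: Unique continuation.* By (7), the top part of $x^\gamma QP_m$ is a nonzero multiple of $\prod_ty_t^{m_t}$ times a monomial that does not depend on $m$. By Lemma A.5, these top parts are linearly independent on $V_{L_1}(b,\xi)$ whenever $\xi\ne0$ or $L_0\ne\emptyset$.

If $L_1=\emptyset$, then $L_0=L\ne\emptyset$, the $\nu'_m$ are numbers, and the right side of (9) is zero. Taking top parts gives $\nu'_m=0$ for all $m$.

If $L_1\ne\emptyset$, Lemma A.4 gives $\mathcal D_1\nu'_m=0$. A distribution on an open orthant with one vanishing partial derivative is constant in that direction, so it is zero if its support is bounded. Removing the derivatives one at a time gives $\nu_m'=0$ for all $m$.

Both cases contradict the choice of $L_0$. ∎

By Lemmas A.2 and A.6, every resolvable graph is rigid. With Section A.1, this proves Theorem 3.2(a). ∎

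## B Proof of Theorem 3.2(b)

We construct a perturbation of the mixing law that leaves the distribution of $X$ unchanged, and then show that it couples all targets.

**Lemma B.1 (Invisible Perturbations).** *If $H$ is not resolvable, there are a nonempty set $S\subseteq F$ and a nonzero smooth real function $h$, compactly supported in $(-1,1)^S$, such that*
$$\int\Lambda_H^0\big(x,(b_S,0)\big)\,h(b_S)\,db_S=0\quad\text{for all }x.\tag{10}$$

*Proof.* Write $\Lambda$ for the kernel in (10).

*Case 1: A component contains two cycles.* Let $S$ be its edge set and $v$ its number of nodes, so that $|S|>v$. We have $\partial_b^\alpha\Lambda=Q_\alpha\Lambda$, where $Q_\alpha$ is a polynomial in $b_S$ and the $v$ variables $x_i$ of the component. Its degree in $x$ is at most $2|\alpha|$. For large $k$,
$$\binom{k+|S|}{|S|}>\binom{2k+v}{v}.$$
The $Q_\alpha$ with $|\alpha|\le k$ are then linearly dependent over the field $\mathbb R(b_S)$. Clearing denominators gives a nonzero differential operator $\mathcal A$ in $b_S$, with polynomial coefficients not involving $x$, such that $\mathcal A\Lambda=0$.

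The formal adjoint $\mathcal A^*$ is also nonzero with polynomial coefficients. Hence $h=\mathcal A^*\chi\ne0$ for some real test function $\chi$ on $(-1,1)^S$. Integration by parts gives (10).

*Case 2: There is a paired cycle.* Let $S$ be its edge set, and use the notation of Section A.4. Hubs and non-hubs alternate. Put $\mathbf a_t=(a_t,a'_t)$ and $\mathbf w_t=(x_{u_t},x_{v_t})$. Up to a factor depending only on $x$, we have $\Lambda=\prod_t\Lambda_t$, where
$$\Lambda_t=\begin{cases}\varphi(x_t-\mathbf a_t\cdot\mathbf w_t)&\text{if $t$ is a collider},\\ \exp\big(-\tfrac12\|\mathbf w_t-x_t\mathbf a_t\|^2\big)&\text{if $t$ is a fork}.\end{cases}$$

Let $\chi\neq0$ be a real radial test function on the open unit disc. Both $\chi(\mathbf a_t)$ and $\Lambda_t$ are invariant under orthogonal maps of $\mathbf a_t$ that fix $\mathbf w_t$. Therefore
$$\int\mathbf a_t\,\chi(\mathbf a_t)\Lambda_t\,d\mathbf a_t=c_t(x)\,\mathbf w_t$$
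for some scalar $c_t(x)$. Take
$$h=\Big(\prod_ta_t-\prod_ta_t'\Big)\prod_t\chi(\mathbf a_t).$$
The integral in (10) is a multiple of $\prod_tx_{u_t}-\prod_tx_{v_t}$. This is zero, since each product contains every non-hub of the cycle exactly once. ∎

*Proof of Theorem 3.2(b).* The graph $H$ contains a cycle, whose edges have at least two distinct heads. So $|T|\ge2$.

Take unit noise variances, and give every edge of $G$ outside $H$ the coefficient $1$. Under $\mu_0$, let the coefficients in $F$ be independent, uniform on $[-1,1]$ for edges in $S$, and uniform on $\{0,1\}$ for the others. Integrating (10) over $x$ shows that $\int h=0$. For small $\varepsilon>0$,
$$f(b)=1+\varepsilon\,h(b_S)\,\mathbf 1[b_{F\setminus S}=0]$$
is therefore a positive probability density with respect to $\mu_0$. Let $\mu_1=f\mu_0\neq\mu_0$. Both models have graph $G$ and targets $T$, and by (10) they have the same distribution of $X$. The mixing partition of $\mu_0$ consists of singletons.

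Suppose that $F$ splits into nonempty sets $A$ and $A'$ whose coefficients are independent under $\mu_1$. Pick $e\in A'$. There is a set $I$ of positive probability such that $f=1$ whenever $b_e\in I$. For $e\in S$, take a short interval ending at $1$, and otherwise take $I=\{1\}$.

Under $\mu_1$, the conditional law of $b_A$ given $b_e\in I$ is thus its law under $\mu_0$. By independence, so is its marginal law. The same holds for $b_{A'}$, which gives $\mu_1=\mu_0$, a contradiction. The mixing partition of $\mu_1$ is therefore $\{T\}$. ∎

*Proof of Remark 3.4.* Let $g$ be a nonzero, real, odd test function on $\mathbb R$. Let $\chi(\xi,\zeta)$ be a nonzero, real, even test function on $\mathbb R^2$ supported away from $\zeta=0$. Let $h(b_{12},b_{23},b_{13})$ be the real Schwartz function whose Fourier transform in $(b_{23},b_{13})$ is $\chi(\xi,\zeta)\,g(b_{12}-\xi/\zeta)$.

For $x_1\ne0$, the Fourier transform in $x_3$ of $\int\Lambda^0_Hh\,db$ at frequency $\omega$ is a multiple of
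$$\chi(\omega x_2,\omega x_1)\int\varphi(x_2-b_{12}x_1)\,g(b_{12}-x_2/x_1)\,db_{12}.$$
This vanishes, because $\varphi$ is even and $g$ is odd. Hence $\int\Lambda^0_Hh\,db=0$, and so $\int h=0$. The normalised positive and negative parts of $h$ are the two mixing laws. ∎

## C Proofs of Corollary 3.3 and Theorem 3.5

*Proof of Corollary 3.3.* By Lemma 3.1 we may rescale to unit noise variances. Put
$$\Psi_l^j(x)=\mathbb E\prod_{k\in T_l,\ k\le j}\varphi\Big(x_k-\sum_{i<k}B_{ik}x_i\Big).$$
By independence, the density of $X_{\le j}$ is $\prod_l\Psi_l^j$ times the factors of the non-targets up to $j$. For $j\in T_l$, the conditional density of $X_j$ given $X_{<j}$ is therefore $\Psi_l^j/\Psi_l^{j-1}$. Multiplying over $j\in T_l$ shows that the distribution of $X$ determines $\Psi_l^d$.

If the edges into $T_l$ form a resolvable graph, its rigidity determines the law of their coefficients. If this holds for all $l$, independence determines $\mu$.

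If it fails for some $l$, Theorem 3.2(b) with target set $T_l$ gives two laws with the same $\Psi_l^d$. Taking their products with common laws for the other parts gives two members of the family with the same distribution. ∎

*Proof of Theorem 3.5(a).* Let $\Theta$ consist of all pairs $(\sigma,\mu)$ that satisfy the stated bounds, with graph contained in $G$ and targets contained in $T$. It is compact when $\mu$ carries the metric $W_1$.

Subgraphs of resolvable graphs are resolvable. By Theorem 3.2(a), the map from $\Theta$ to the distribution function of $X$ is therefore injective. It is continuous for the supremum norm, by pointwise convergence of densities and Scheffé's lemma. Its inverse is thus uniformly continuous. So there is a $\delta>0$ such that distribution functions within $3\delta$ have mixing laws within $\eta$.

Choose a finite $\delta$-net of the image. Return the mixing law of a member closest to the empirical distribution function. The Glivenko–Cantelli theorem on $\mathbb R^d$ holds uniformly over all distributions. Hence, for some $n$ depending only on $d$, $\delta$ and $\eta$, the empirical distribution function is within $\delta$ of the truth with probability at least $1-\eta$. On this event, the selected member is within $3\delta$ of the truth. ∎

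*Proof of Theorem 3.5(b).* Let $s=|F|$ and $k=\lfloor K^{1/s}\rfloor-1$. We replace the laws $\mu_0,\mu_1$ of Appendix B by laws $\mu_0^k,\mu_1^k$ on $[-1,1]^F$ that have at most $K$ atoms and the same respective moments up to total degree $k$.

For $\mu_0$, replace each continuous factor by its $k$-point Gauss–Legendre rule, which is exact up to degree $2k-1$. The result is again a product measure.

For $\mu_1$, use Tchakaloff's theorem [Bayer and Teichmann, 2006]. It states that a probability measure on a compact subset of $\mathbb R^s$ shares its moments up to degree $k$ with a probability measure on at most $\binom{k+s}{s}\le(k+1)^s$ points of that set.

For $k\ge2$, both models have graph $G$ and targets $T$, since first and second moments are preserved. As $k\to\infty$, we have $\mu_1^k\to\mu_1$ in $W_1$. The laws under which $T$ splits into two independent groups form a closed set that excludes $\mu_1$. This gives the separation $\eta$ for all large $K$.

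It remains to compare the distributions of $X$. Given $B=b$, the density is
$$p_b(x)=(2\pi)^{-d/2}\exp\Big(-\tfrac12\sum_j\big(x_j-\textstyle\sum_{i<j}b_{ij}x_i\big)^2\Big).$$
The quadratic form is uniformly positive definite for $b$ in the cube. Its real part remains so on a complex neighbourhood of the cube, where consequently $|p_b(x)|\le e^{-\lambda\|x\|^2}$ for some $\lambda>0$.

Cauchy's estimates on a product of Bernstein ellipses bound the Chebyshev coefficient of $b\mapsto p_b(x)$ with multi-index $\alpha$ by $2^s\rho^{-|\alpha|}e^{-\lambda\|x\|^2}$, for some $\rho>1$. Truncation at total degree $k$ thus approximates $p_b(x)$ on the cube to within $Ce^{-c'k}e^{-\lambda\|x\|^2}$, with $C,c'>0$ independent of $k$ and $x$.

The truncation has the same integral under $\mu_i^k$ and $\mu_i$, for $i=0,1$. Moreover, $\mu_0$ and $\mu_1$ give the same distribution of $X$. Integrating over $x$, the distributions under $\mu_0^k$ and $\mu_1^k$ are therefore within $C'e^{-c'k}$ in total variation.

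For $n$ samples, the distance is at most $nC'e^{-c'k}$. A test whose error probabilities sum to at most $1/2$ needs this distance to be at least $1/2$. Hence $n\ge\exp(cK^{1/s})$ for some $c>0$ and all large $K$. ∎
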